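\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\qedp{\hspace*{\fill}$\blacksquare$}

\title{\LARGE \bf A Short Proof of a Round-robin Stability Bound
under Denial-of-Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Tesi and De Persis gave a bound on the frequency and duration of
Denial-of-Service (DoS) attacks under which a linear distributed system
with Round-robin communication remains stable. They assume that, without
DoS, each local sampling error is small relative to the local state. We
give a short proof of their theorem, with the same constants and with
exponential convergence. We first show that the assumption, required for
every initial state and with the held samples initialized at that state,
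forces the subsystems to be decoupled. A scalar estimate and a count of
successful transmissions then finish the proof. Separately, for coupled
systems, we prove convergence of any solution that obeys a summed error
bound outside the attack and recovery periods. This second result needs
a DoS bound whose growth constant is larger by the factor $(N+1)/2$,
where $N$ is the number of subsystems.
\end{abstract}

\section{Introduction}

When several plants share one communication channel, they have to take
turns, and an attacker who jams the channel can leave all of their
controllers with outdated data. It is natural to ask how much of this
Denial-of-Service (DoS) the closed loop can tolerate.

In \cite{DT14,DT15}, De Persis and Tesi answer this question for a
single plant, with attacks limited in average duration and frequency.
In \cite{FTD}, Feng, Tesi and De Persis consider $N$ subsystems served
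in Round-robin order. Their main result, \cite[Theorem 1]{FTD}, is an
explicit bound on the tolerable attacks. Its proof, the only one we
know of, builds a Lyapunov function by a small-gain argument, estimates
it with and without DoS, and studies the resulting switched system. One
step, \cite[eq.~(32)]{FTD}, replaces each held sample by the state at
the onset of the attack, although the two differ in general.

In this paper, we prove that theorem with its original constants and
without this replacement. The proof rests on two observations. First,
the sampling hypothesis of \cite{FTD} is very restrictive: if it holds
for every initial state, with the held samples initialized at that
state, then all couplings vanish. Second, for a single subsystem, the
Lyapunov function can be compared at consecutive successful
transmissions, where the error is zero. Each success gains a fixed
factor against a fixed growth rate, so it suffices to count successes.
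No vector Lyapunov inequality, small-gain theorem or switching analysis
is needed.

Several ingredients come from earlier work. Local relative error
thresholds are known to cause arbitrarily fast transmissions in
event-triggered control \cite{DSW,BH}. Our first observation is a
related fact about periodic sampling, which we have not seen stated.
Comparing a Lyapunov function with its past values is the method of
Razumikhin and Halanay \cite{Hal}, and a form of it appears in
\cite{DT14,FTD}. The count of successful transmissions is that of
\cite{FCITD}. Everything we use is proved below.

Section II describes the model. Section III contains the theorem and its
complete proof. Section IV is a supplement for coupled systems, in which
the sampling hypothesis is imposed on one solution only. There we obtain
a more conservative DoS bound than that of \cite{FTD}. Section V gives
an example and Section VI concludes.

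\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm,
and $\lambda_{\min}$, $\lambda_{\max}$ for extreme eigenvalues. The
symbol $|\cdot|$ stands for the Lebesgue measure of a set of times and
for the cardinality of a set of indices. Solutions are continuous and
piecewise smooth, and differential inequalities hold almost everywhere.
Equation numbers of \cite{FTD} refer to its arXiv version.

\section{Framework}

\subsection{Networked distributed system}
As in \cite{FTD}, subsystem $i\in\{1,\dots,N\}$ obeys
\begin{align}
\dot x_i&=A_ix_i+B_iu_i+\sum_{k\in N_i}H_{ik}x_k,\label{plant}\\
u_i&=K_i\hat x_i+\sum_{k\in N_i}L_{ik}\hat x_k,\label{control}
\end{align}
where $N_i\not\ni i$ is its set of neighbors and $\Phi_i:=A_i+B_iK_i$ is
Hurwitz. The channel is used once every $\Delta>0$ time units, so a
round lasts $\Delta_*:=N\Delta$. Subsystem $i$ attempts to transmit at
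the times $(i-1)\Delta+q\Delta_*$, $q=0,1,\dots$

The held value $\hat x_i$ is the last successfully transmitted value of
$x_i$, and it equals $x_i(0)$ before the first success. The
initialization is left implicit in \cite{FTD}, where the held value is a
sample of the state for all $t\ge0$; at $t=0$ the only such sample is
$x_i(0)$. The sampling error is $e_i:=\hat x_i-x_i$.

\subsection{DoS attacks: frequency and duration}
An attack is a sequence of disjoint intervals
$I_n:=\{h_n\}\cup[h_n,h_n+\tau_n[$ with $h_n,\tau_n\ge0$. An attempt
fails exactly when it falls in one of them. Let $n(\tau,t)$ be the
number of onsets $h_n$ in $[\tau,t[$, and let
$\Xi(\tau,t):=[\tau,t]\cap\bigcup_nI_n$.

\begin{assumption}[DoS frequency]
For some $\eta\ge0$ and $\tau_D>0$, we have
$n(\tau,t)\le\eta+(t-\tau)/\tau_D$ whenever $0\le\tau\le t$.
\end{assumption}

\begin{assumption}[DoS duration]
For some $\kappa\ge0$ and $T>1$, we have
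$|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$ whenever $0\le\tau\le t$.
\end{assumption}

Put $\rho:=1/T+\Delta_*/\tau_D$ and
$\kappa_*:=\kappa+(1+\eta)\Delta_*$. The two assumptions give
\begin{equation}\label{budget}
|\Xi(0,t)|+(1+n(0,t))\Delta_*\le\kappa_*+\rho t .
\end{equation}

\section{Main result}

We first recall the constants and the sampling hypothesis of \cite{FTD}
and determine what the hypothesis implies. We then turn to stability
under DoS.

\subsection{Round-robin communication without DoS}
Choose $Q_i=Q_i^T>0$, let $P_i>0$ solve
$\Phi_i^TP_i+P_i\Phi_i=-Q_i$, and put $V_i:=x_i^TP_ix_i$. For $\delta>0$
and $k\in N_i$, define
\begin{align*}
\alpha_i&:=\lambda_{\min}(Q_i)-(1+2|N_i|)\delta,\\
\beta_{ik}&:=\|P_i\|^2\|B_iL_{ik}+H_{ik}\|^2/\delta,\\
\gamma_{ik}&:=\|P_i\|^2\|B_iL_{ik}\|^2/\delta,\\
\gamma_{ii}&:=\|P_i\|^2\|B_iK_i\|^2/\delta,
\end{align*}
and let all other $\beta_{ik}$ and $\gamma_{ik}$ be zero. Given weights
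$\mu_i>0$, put
\[
l_i:=\mu_i\alpha_i-\sum_k\mu_k\beta_{ki},\qquad
j_i:=\sum_k\mu_k\gamma_{ki}.
\]
Throughout, $\delta$, the $\mu_i$ and the real numbers $\sigma_i\ge0$
are any choice for which
\begin{equation}\label{sigma}
\sigma_i^2j_i<l_i,\qquad i=1,\dots,N.
\end{equation}
The spectral radius condition in \cite{FTD} serves to guarantee that
such a choice exists. Finally, let
\begin{equation}\label{omega}
\omega_1:=\min_i\frac{l_i-\sigma_i^2j_i}{\mu_i\lambda_{\max}(P_i)},
\quad
\omega_2:=\frac{4\max_ij_i}{\min_i\mu_i\lambda_{\min}(P_i)}.
\end{equation}

\begin{assumption}[Round-robin sampling]
The interval $\Delta$ is such that, without DoS, the solutions of
(\ref{plant})--(\ref{control}) satisfy
\begin{equation}\label{err}
\|e_i(t)\|\le\sigma_i\|x_i(t)\|
\end{equation}
for all $i$ and all $t\ge0$.
\end{assumption}

This is \cite[Assumption 3]{FTD}. We read it as a property of all
solutions, because the theorem fixes $\Delta$ and asserts stability of
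the system. By linearity, it makes no difference whether it is required
for initial states near the origin or for all of them.

\begin{lemma}\label{lem}
Under Assumption 3, the following hold.

(i) $H_{ik}=0$ and $B_iL_{ik}=0$ for all $i$ and all $k\in N_i$.

(ii) Under any attack, if subsystem $i$ transmits successfully at time
$r$, then it satisfies (\ref{err}) on $[r,r+\Delta_*[$.
\end{lemma}

\emph{Proof.} (i) Write the closed loop as
$\dot x=\mathcal Ax+\mathcal G\hat x$, where $\mathcal A$ has blocks
$A_i$, $H_{ik}$ and $\mathcal G$ has blocks $B_iK_i$, $B_iL_{ik}$. Put
$F:=\mathcal A+\mathcal G$. On $[0,\Delta[$ we have $\hat x=x(0)$, so
\[
x(t)=M(t)x(0),\qquad M(t):=I+\int_0^te^{\mathcal As}F\,ds .
\]
For small $t$, $M(t)$ is invertible. By (\ref{err}), $x_i(t)=0$ implies
$x_i(0)=0$, which means that the $i$-th block row of $M(t)^{-1}$
vanishes off the diagonal. Hence $M(t)$ is block diagonal, and so are
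$\dot M(0)=F$ and $\ddot M(0)=\mathcal AF$. Since
$F=\mathrm{diag}(\Phi_i)$ is invertible, $\mathcal A$ and
$\mathcal G=F-\mathcal A$ are block diagonal too.

(ii) By (i), subsystem $i$ evolves on its own. Let $a:=(i-1)\Delta$ be
its first attempt. Without DoS, (\ref{err}) and continuity give
$\|x_i(0)\|\le(1+\sigma_i)\|x_i(a)\|$. The linear map
$x_i(0)\mapsto x_i(a)$ is thus injective, hence onto. Whatever the value
of $x_i(r)$, the motion on $[r,r+\Delta_*[$ is therefore a time shift of
a DoS-free motion on $[a,a+\Delta_*[$. \qedp

\subsection{Stability under DoS}
The next statement is \cite[Theorem 1]{FTD}, with exponential in place
of asymptotic stability.

\begin{theorem}\label{main}
Let (\ref{sigma}) and Assumption 3 hold. Then the system
(\ref{plant})--(\ref{control}) is globally exponentially stable under
every attack that satisfies Assumptions 1 and 2, with any $\eta$ and
$\kappa$, provided that
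\begin{equation}\label{bound}
\frac1T+\frac{\Delta_*}{\tau_D}<\frac{\omega_1}{\omega_1+\omega_2}.
\end{equation}
\end{theorem}

\emph{Proof.} Fix $i$ and write $v(t):=V_i(x_i(t))$. All attempts below
are those of subsystem $i$.

\emph{Step 1. From one success to the next.}
By Lemma \ref{lem}(i), $\dot x_i=\Phi_ix_i+B_iK_ie_i$. Young's
inequality, followed by (\ref{omega}) with $l_i\le\mu_i\alpha_i$ and
$j_i\ge\mu_i\gamma_{ii}$, gives
\begin{align*}
\dot v&\le-\alpha_i\|x_i\|^2+\gamma_{ii}\|e_i\|^2\\
&\le-\omega_1v+\gamma_{ii}\big(\|e_i\|^2-\sigma_i^2\|x_i\|^2\big).
\end{align*}
Let $r$ be $0$ or a successful attempt, and let $r'\le\infty$ be the
next successful attempt. On $[r,r'[$ we have $e_i=x_i(r)-x_i$. Since
$4\gamma_{ii}\le\omega_2\lambda_{\min}(P_i)$, it follows that
\begin{equation}\label{scalar}
\dot v\le-\omega_1v+\omega_2\max\{v,v(r)\}.
\end{equation}
If $r$ is a success, Lemma \ref{lem}(ii) also gives
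\begin{equation}\label{round}
v(r+\Delta_*)\le e^{-\omega_1\Delta_*}v(r).
\end{equation}
We claim that there is $\theta\in\,]0,1]$, depending only on $\omega_1$,
$\omega_2$ and $\Delta_*$, such that
\begin{equation}\label{grow}
v(t)\le e^{\theta\omega_2(t-r)}v(r),\qquad r\le t\le r',
\end{equation}
and, when $r$ and $r'$ are both successes,
\begin{equation}\label{gain}
v(r')\le e^{\theta\omega_2(r'-r)}\,
e^{-\theta(\omega_1+\omega_2)\Delta_*}\,v(r).
\end{equation}

If $\omega_2\ge\omega_1$, take $\theta=1$. By (\ref{scalar}),
$\dot v\le(\omega_2-\omega_1)v$ wherever $v\ge v(r)$, which gives
(\ref{grow}). Put $d:=r'-r-\Delta_*$. If $d=0$, then (\ref{gain}) is
(\ref{round}). Otherwise $d\ge\Delta_*$, and the same growth bound,
started from $v(r+\Delta_*)\le v(r)$, gives
\[
v(r')\le e^{(\omega_2-\omega_1)d}v(r)
\le e^{\omega_2d-\omega_1\Delta_*}v(r),
\]
which is (\ref{gain}).

If $\omega_2<\omega_1$, take $\theta$ so small that
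$e^{-\theta\omega_1\Delta_*}\ge\omega_2/\omega_1$. By (\ref{scalar}),
$v$ cannot increase while it is above the level
$e^{-\theta\omega_1\Delta_*}v(r)$. Thus $v\le v(r)$, which gives
(\ref{grow}). By (\ref{round}), $v$ is at or below that level at time
$r+\Delta_*$, hence also at time $r'$. As $r'-r\ge\Delta_*$, this gives
(\ref{gain}).

\emph{Step 2. Counting successes.}
The interval $[0,t[$ contains at least $t/\Delta_*-1$ attempts. It meets
$n(0,t)$ of the intervals $I_n$, and each of these blocks at most
$1+|I_n\cap[0,t]|/\Delta_*$ of those attempts. By (\ref{budget}), the
number $s(t)$ of successes in $[0,t[$ satisfies
\begin{equation}\label{count}
s(t)\Delta_*\ge(1-\rho)t-\kappa_* .
\end{equation}
Cut $[0,t]$ at these successes. At least $s(t)-1$ pieces obey
(\ref{gain}), and the others obey (\ref{grow}). Therefore
\begin{align*}
v(t)&\le
e^{\theta\omega_2t-\theta(\omega_1+\omega_2)\Delta_*(s(t)-1)}\,v(0)\\
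&\le e^{\theta(\omega_1+\omega_2)(\kappa_*+\Delta_*)}\,
e^{-\theta\beta_*t}\,v(0),
\end{align*}
where $\beta_*:=\omega_1-(\omega_1+\omega_2)\rho$. Condition
(\ref{bound}) says that $\beta_*>0$. Since $i$ was arbitrary and
$P_i>0$, the theorem follows. \qedp

\begin{remark}
The proof never evaluates the state at an onset $h_n$. The difference
between $x_i(h_n)$ and the held sample, which costs a factor $1+\sigma$
in \cite[Lemma 1]{DT14} and is neglected in \cite{FTD}, therefore plays
no role. The proof in \cite{FTD} also takes for granted that (\ref{err})
is restored after an attack. Here this is Lemma \ref{lem}(ii).
\end{remark}

\section{Coupled systems: an error bound along one solution}

Lemma \ref{lem} shows that a coupled system cannot satisfy Assumption 3.
One can still ask what happens to a particular solution whose errors are
small away from the attacks. This section addresses that question, and
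is not needed for Theorem \ref{main}. We regard the held values as
delayed states, as in \cite{LFH}, and use a comparison function whose
rate is negative only on average, in the spirit of \cite{LLC,ZE,MM}.

Let $E:=\bigcup_n[h_n,h_n+\tau_n+\Delta_*[$ be the set of attack and
recovery times, and let $\chi$ be its indicator function. By
(\ref{budget}),
\begin{equation}\label{Esize}
|E\cap[0,t]|\le\kappa_*+\rho t .
\end{equation}

\begin{theorem}\label{coupled}
Let (\ref{sigma}) and Assumptions 1 and 2 hold, and suppose that
\[
\rho<\frac{\omega_1}{\omega_1+\omega},\qquad
\omega:=\frac{N+1}{2}\,\omega_2 .
\]
Then there are $C,b>0$ such that $\|x(t)\|\le Ce^{-bt}\|x(0)\|$ for
every solution of (\ref{plant})--(\ref{control}) that satisfies
\begin{equation}\label{sumerr}
\sum_ij_i\|e_i(t)\|^2\le\sum_ij_i\sigma_i^2\|x_i(t)\|^2,
\qquad t\notin E .
\end{equation}
\end{theorem}

\emph{Proof.} \emph{Step 1. A delay inequality.} We have
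\begin{align*}
\dot x_i={}&\Phi_ix_i+B_iK_ie_i\\
&+\sum_{k\in N_i}\big[(B_iL_{ik}+H_{ik})x_k+B_iL_{ik}e_k\big].
\end{align*}
As in \cite{FTD}, apply $2yz\le\delta y^2+z^2/\delta$, with
$y=\|x_i\|$, to each of the $1+2|N_i|$ cross terms in $\dot V_i$. This
gives
\[
\dot V_i\le-\alpha_i\|x_i\|^2
+\sum_k\big(\beta_{ik}\|x_k\|^2+\gamma_{ik}\|e_k\|^2\big).
\]
Hence $V(x):=\sum_i\mu_iV_i(x_i)$ satisfies
\begin{equation}\label{diss}
\dot V\le-\omega_1V
+\sum_ij_i\big(\|e_i\|^2-\sigma_i^2\|x_i\|^2\big).
\end{equation}

For $t\in E$, let $a$ be the left endpoint of the connected component of
$E$ that contains $t$, and put $W(t):=[\max\{a-\Delta_*,0\},t]$. No
attack meets $[a-\Delta_*,a[$, since otherwise the component would
extend to the left of $a$. If $a\ge\Delta_*$, every subsystem thus
succeeds in that interval. In either case, each $\hat x_i(t)$ was
sampled at a time in $W(t)$. Consequently
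\begin{align}
\sum_ij_i\|e_i(t)\|^2
&\le\frac{\omega_2}{2}\big(V(x(t))+V(\hat x(t))\big)\nonumber\\
&\le\omega\max_{s\in W(t)}V(x(s)),\label{async}
\end{align}
because each of the $N$ terms of $V(\hat x(t))$ is at most the last
maximum. With (\ref{sumerr}) and (\ref{diss}), we obtain
\begin{equation}\label{delay}
\dot V\le-\omega_1V+\omega\chi(t)\max_{W(t)}V,
\end{equation}
where the last term is read as zero outside $E$.

\emph{Step 2. A comparison function.}
Let $\psi(t):=\exp\int_0^tg(s)\,ds$, where
\[
g(t):=\begin{cases}
-\omega_1+\omega_1\chi(t+\Delta_*)+\omega\chi(t),&\omega\ge\omega_1,\\
-\varepsilon(1-\chi(t)),&\omega<\omega_1 .
\end{cases}
\]
In the second case, $\varepsilon\in\,]0,\omega_1]$ is chosen so that
$\omega e^{\varepsilon\Delta_*}\le\omega_1$. In both cases
$0\le\omega_1+g\le c:=\omega_1+\omega$, and
\begin{equation}\label{super}
\omega\chi(t)\max_{W(t)}\psi\le(\omega_1+g(t))\psi(t).
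\end{equation}
To check (\ref{super}), take $t\in E$. In the first case, $g\ge0$ on
$W(t)$ because $[a,a+\Delta_*[\,\cup\,[a,t]\subset E$, so the maximum is
$\psi(t)$. In the second case, $|W(t)\setminus E|\le\Delta_*$, so the
maximum is at most $e^{\varepsilon\Delta_*}\psi(t)$.

Let $w:=V/\psi$, and let $t_0$ maximize $w$ on an arbitrary interval
$[0,t_1]$. On $[0,t_0]$, (\ref{delay}) and (\ref{super}) give
\[
\dot w\le(\omega_1+g)(w(t_0)-w)\le c\,(w(t_0)-w).
\]
Integration yields $0\ge e^{-ct_0}(w(t_0)-w(0))$. Hence
$V(x(t))\le\psi(t)V(x(0))$ for all $t$. By (\ref{Esize}), $\log\psi(t)$
is at most
\[
-\omega_1t+(\omega_1+\omega)\big(\kappa_*+\rho(t+\Delta_*)\big)
\]
in the first case, and at most $-\varepsilon((1-\rho)t-\kappa_*)$ in the
second. Both bounds have negative slope. \qedp

\begin{remark}
The factor $(N+1)/2$ enters only in (\ref{async}), where the samples may
date from $N$ different times. Suppose that, as in \cite{FTD}, one
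identifies $\hat x(t)$ on $E$ with the state at the latest onset $h_n$.
Then (\ref{async}) holds with $\omega=\omega_2$, and the same proof
gives exactly (\ref{bound}) for coupled systems. Without this
identification, we have not proved that Theorem \ref{coupled} holds with
$\omega=\omega_2$ when $N>1$.
\end{remark}

\begin{remark}
In \cite[Remark 2]{FTD}, the bound (\ref{err}) is waived for indices
with $j_i=0$. Theorem \ref{main} remains true in that case. Indeed,
(\ref{diss}) with $e=0$ shows that $F$ is Hurwitz, hence invertible. The
proof of Lemma \ref{lem}, applied to block row $i$ alone, then shows
that each subsystem with $j_i>0$ evolves on its own, so the proof of
Theorem \ref{main} applies to it. By (\ref{count}), its sample held at
time $t$ was taken no earlier than $(1-\rho)t-\kappa_*-\Delta_*$. Its
error therefore decays exponentially, and by (\ref{diss}) so does $V$.
\end{remark}

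\section{Example}

The first example of \cite{FTD} is the closed loop
\begin{align*}
\dot x_1&=x_1+x_2-4.5\,\hat x_1-1.4\,\hat x_2,\\
\dot x_2&=x_2-\hat x_1-6\,\hat x_2,
\end{align*}
with $\sigma_1=\sigma_2=0.2$. Start it at $x(0)=(1,0)^T$. On
$]0,\Delta[$ we have $\hat x_2=0$ and $x_2(t)=1-e^t\ne0$, so
$\|e_2\|=\|x_2\|$. Thus (\ref{err}) fails for every $\Delta>0$, as Lemma
\ref{lem} predicts. The summed bound (\ref{sumerr}) does hold for small
$t$, since at $t=0$ its left side is zero and its right side is
positive. Whether it holds at all later times outside $E$ has to be
checked for the solution and attack at hand.

\section{Conclusions}

We proved the Round-robin theorem of \cite{FTD} with its original
constants. Its sampling hypothesis, imposed on all solutions, decouples
the subsystems, and stability then follows from one scalar estimate and
a count of successful transmissions. For coupled systems, we proved
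convergence of the solutions that satisfy a summed error bound, with
$\omega_2$ replaced by $(N+1)\omega_2/2$.

It would be useful to remove this factor, and to replace the summed
error bound by an explicit condition on $\Delta$.

\begin{thebibliography}{99}

\bibitem{DT14} C. De Persis and P. Tesi, ``Resilient control under
Denial-of-Service,'' in \emph{Proc. 19th IFAC World Congress}, 2014.
arXiv:1311.5143.

\bibitem{DT15} C. De Persis and P. Tesi, ``Input-to-state stabilizing
control under denial-of-service,'' \emph{IEEE Trans. Autom. Control},
vol.~60, no.~11, pp.~2930--2944, 2015.

\bibitem{FTD} S. Feng, P. Tesi, and C. De Persis, ``Towards
stabilization of distributed systems under Denial-of-Service,'' in
\emph{Proc. 56th IEEE Conf. Decision and Control}, 2017,
pp.~5360--5365. arXiv:1709.03766.

\bibitem{DSW} C. De Persis, R. Sailer, and F. Wirth, ``On a small-gain
approach to distributed event-triggered control,'' arXiv:1010.6148,
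2010.

\bibitem{BH} D. P. Borgers and W. P. M. H. Heemels, ``Event-separation
properties of event-triggered control systems,'' \emph{IEEE Trans.
Autom. Control}, vol.~59, no.~10, pp.~2644--2656, 2014.

\bibitem{Hal} A. Halanay, \emph{Differential Equations: Stability,
Oscillations, Time Lags}. Academic Press, 1966.

\bibitem{FCITD} S. Feng, A. Cetinkaya, H. Ishii, P. Tesi, and
C. De Persis, ``Data rates for stabilizing control under
Denial-of-Service attacks,'' arXiv:1809.04892, 2018.

\bibitem{LFH} K. Liu, E. Fridman, and L. Hetel, ``Stability and
$L_2$-gain analysis of networked control systems under Round-Robin
scheduling: A time-delay approach,'' \emph{Systems \& Control Letters},
vol.~61, pp.~666--675, 2012.

\bibitem{LLC} B. Liu, W. Lu, and T. Chen, ``New criterion of asymptotic
stability for delay systems with time-varying structures and delays,''
arXiv:1403.4101, 2014.

\bibitem{ZE} B. Zhou and A. V. Egorov, ``Razumikhin and Krasovskii
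stability theorems for time-varying time-delay systems,''
\emph{Automatica}, vol.~71, pp.~281--291, 2016.

\bibitem{MM} F. Mazenc and M. Malisoff, ``Extensions of Razumikhin's
theorem and Lyapunov--Krasovskii functional constructions for
time-varying systems with delay,'' \emph{Automatica}, vol.~78,
pp.~1--13, 2017.

\end{thebibliography}
\end{document}
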